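\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{propo}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\normal}{\mathsf{N}}
\newcommand{\Ga}{\mathsf{G}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\x}{\bm{x}}
\newcommand{\z}{\bm{z}}
\newcommand{\X}{\bm{X}}
\newcommand{\U}{\bm{U}}
\newcommand{\bU}{\bar{\bm{U}}}
\newcommand{\bO}{\bm{O}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\bth}{\bm{\theta}}
\newcommand{\bTh}{\bm{\Theta}}
\newcommand{\hy}{\widehat{y}}
\newcommand{\hY}{\widehat{Y}}
\newcommand{\hby}{\widehat{\bm{y}}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
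\newcommand{\eps}{\varepsilon}
\newcommand{\pl}{\underline{p}}
\newcommand{\pu}{\overline{p}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Var}{Var}

\title{\textbf{Self-Boost under Arbitrary Label Noise:\\ Optimal Retraining and the Exact Minimax Error}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The best way to retrain a classifier on its own predictions and the given labels is known when the labels are flipped uniformly at random. We remove this assumption. In the high-dimensional two-class Gaussian mixture, we let the flipping probability be an arbitrary unknown function of the features and the true label, subject only to a bound on its mean or its supremum. We show that, with linearly many samples, every such noise is close to one that depends on boundedly many directions. This yields variational formulas for the exact minimax test error of $T$-round retraining, which can be approached in linear time, and for the exact minimax test error over all learners. We also determine the noise rate at which learning becomes impossible, and find that it jumps at the spectral threshold. When the dimension is much larger than the sample size, the entire gain of retraining under uniform noise survives arbitrary instance-dependent noise, although it can be lost to an adversary who sees the whole sample.
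\end{abstract}

\section{Introduction}

A classifier trained on corrupted labels can often be improved by relabeling the training set with the help of its own predictions and training again \cite{das25}. Javanmard, Das, Epasto and Mirrokni \cite{jdem} gave an exact account of this \textbf{retraining} process through approximate message passing (AMP). For a Gaussian mixture, they showed that the best target for the next round is the posterior mean of the clean label, and they computed the test error after every round.

Both the rule and its analysis assume that all labels are flipped with the same known probability, and \cite{jdem} leaves other noise models open. Real annotators make mistakes that depend on the example, in a way that the learner does not know. This is also the situation in which retraining is most suspect, since a systematic mistake can be learned and then reinforced. We therefore ask:
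\begin{center}
``\textit{What can retraining guarantee when nothing is known about the label noise except its rate?}''
\end{center}

We keep the features of \cite{jdem}: $\x=y\bmu+\z\in\reals^d$, with $\|\bmu\|=\gamma$, $\z\sim\normal(\bm 0,\bm I)$ and $d/n\to\alpha$. The label is flipped with probability $\eta(\x,y)$, where $\eta$ is \emph{any} function with $\E\,\eta\le p$, or with $\sup\eta\le p$. It need not be smooth or low-dimensional, and it may be chosen with knowledge of $\bmu$ and of the learner. Our \textbf{main contributions} are as follows.

\medskip\noindent
\textbf{(a)} We prove a \emph{reduction}. After a small perturbation of the features and a small fraction of label changes, a sample with arbitrary noise becomes a sample whose noise depends on boundedly many directions (Theorem~\ref{thm:reduction}).

\medskip\noindent
\textbf{(b)} We find the \emph{exact minimax error of $T$-round retraining}, for every $T$. It is approached by a single scheme that does not know $\eta$ and runs in time $O(nd)$ (Theorem~\ref{thm:retrain}). The posterior mean of the clean label is no longer the right target.

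\medskip\noindent
\textbf{(c)} We find the \emph{exact minimax error over all learners}, for all but countably many $\alpha$ (Theorem~\ref{thm:minimax}). We know of no earlier exact minimax error under unrestricted instance-dependent label noise in the proportional regime.

\medskip\noindent
\textbf{(d)} We determine the \emph{breakdown point}, the noise rate above which no learner beats random guessing. It is discontinuous at $\alpha=\gamma^4$ (Theorem~\ref{thm:breakdown}). We also solve the variational problems in (b) and (c) when $d\gg n$ and when $n\gg d$, respectively (Proposition~\ref{prop:limits}), and show that independence across samples cannot be dropped (Proposition~\ref{prop:adaptive}).

\section{Related Work}

\noindent(\textit{i}) \textbf{Retraining and self-distillation.} The closest work is \cite{jdem}, which optimizes a scalar AMP aggregator for uniform noise. Uniform flips are also the setting of the hard-label analysis in \cite{das25} and of the replica computation in \cite{tts25}. More recent papers treat iterated empirical risk minimization \cite{cl26}, the optimality of self-distillation among spectral estimators \cite{lms26}, and minimax rates of early-stopped gradient descent with flipped labels \cite{blr26}. For a fixed and known model, Bayes AMP is optimal among first-order methods \cite{cmw20,mw22}. Our lower bound on retraining adapts the argument of \cite{mw22}. The new part is the matching upper bound, uniformly over an unknown $\eta$.

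\medskip\noindent(\textit{ii}) \textbf{Instance-dependent and adversarial noise.} Our two noise classes correspond to the agnostic and Massart models, for which guarantees are usually stated as rates or up to constant factors \cite{mn06,abl17}. Exact worst-case analysis goes back to Huber \cite{huber64}, and was carried to the proportional regime for Huber's regression estimators in \cite{dm15}. Extracting a few influential directions from the gradients of a smoothed function is a known device in Gaussian learning and testing \cite{dkktz21,dmn21}. We combine it with concentration on the rotation group to couple entire samples. Hiding a direction by matching moments is the idea behind the lower bounds of \cite{dks17}. Proposition~\ref{prop:adaptive} uses quiet planting \cite{kz09} and a second moment computation as in \cite{bmvvx18}.

\medskip\noindent(\textit{iii}) \textbf{Bayes risk in the proportional regime.} Exact formulas are known for generalized linear models \cite{bkmmz19} and semi-supervised mixtures \cite{lm19}. The one-dimensional case of our potential \eqref{eq:potential} goes back to the replica calculation in \cite{rv96}, and a matrix version for committee machines was proved under a technical hypothesis in \cite{aubin18}. We need a matrix formula for mixture features with an arbitrary label channel, and we prove it in Appendix~\ref{app:minimax}. The proof draws on the cavity scheme of \cite{ass03}, on overlap concentration under a Gaussian perturbation \cite{barbier21}, and on the Hopf formula approach of \cite{cmx22}.

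\subsection*{Notation:}
Objects whose size grows with $n$ are written in boldface. For matrices, $\|\cdot\|$ is the operator norm, $\ip{A}{B}=\tr A^\sT B$, and $\preceq$ is the semidefinite order. A \emph{frame} is a matrix with orthonormal columns. The standard Gaussian measure on $\reals^k$ is $\Ga_k$, and $\phi,\Phi$ are the density and distribution function of $\Ga_1$. The letter $G$ denotes an independent standard Gaussian vector. Unless stated otherwise, constants $c,C$ depend only on $\alpha,\gamma,p,T$. We write $o_\eps(1)$ for a quantity that vanishes when $n\to\infty$ and then $\eps\to0$.

\section{Gaussian Mixture Model with Arbitrary Label Noise}

\noindent\textbf{Data model.} The learner sees $n$ independent copies of $(\x,\hy)$, where $y$ is uniform on $\{\pm1\}$,
\begin{equation}\label{eq:model}
\x=y\bmu+\z,\qquad \z\sim\normal(\bm0,\bm I_d),\qquad \prob(\hy=-y\mid\x,y)=\eta(\x,y).
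\end{equation}
The measurable function $\eta:\reals^d\times\{\pm1\}\to[0,1]$ is called \emph{admissible} if it satisfies the constraint in force, which is one of
\[
\textsf{(avg)}\quad \E\,\eta(\x,y)\le p,\qquad\qquad \textsf{(sup)}\quad \eta\le p\ \text{ everywhere}.
\]
The test error of a classifier $f$ is $P_e(f)=\prob(f(\x)\ne y)$. For $f=\sign\ip{\bth}{\cdot}$ it equals $\Phi(-\ip{\bmu}{\bth}/\|\bth\|)$. The \emph{worst-case error} of a learner is the supremum of $\E P_e$ over $\|\bmu\|=\gamma$ and admissible $\eta$.

Let $\pu=\frac12-\Phi(-\gamma)$. Since $\E[y|\x]=\tanh\ip{\bmu}{\x}$, flipping a fraction $\frac12\E|\tanh\ip{\bmu}{\x}|=\pu$ of the labels can make $\hy$ uniform and independent of $\x$. Then $\bmu$ and $-\bmu$ give the same data, and nothing can be learned.

\begin{assumption}\label{ass}
We assume the following:
\begin{itemize}
\item $n,d\to\infty$ with $d/n\to\alpha\in(0,\infty)$.
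\item The numbers $\gamma>0$ and $p>0$ are fixed and known to the learner.
\item Under \textsf{(avg)}, $p<\pu$. Under \textsf{(sup)}, $p<1/2$.
\end{itemize}
\end{assumption}

\subsection{Retraining Framework with Several Heads}

We use the iteration of \cite{jdem}, but allow several linear models, or \emph{heads}, to be trained together. Let $\X\in\reals^{n\times d}$ and $\hby$ collect the features and the given labels. The heads after $t$ rounds are the columns of $\bTh^t\in\reals^{d\times h_t}$, and their soft predictions are $\bm R^t\in\reals^{n\times h_t}$. Starting from $\bTh^0=\bm 0$ and $\bm R^0=\bm0$, set
\begin{align}
\bTh^{t+1}&=\tfrac1n\X^\sT g_t(\bm R^t,\hby)-\bTh^tC_t^\sT, \label{eq:amp1}\\
\bm R^{t+1}&=\X\bTh^{t+1}-\tfrac dn\, g_t(\bm R^t,\hby). \label{eq:amp2}
\end{align}
The \emph{aggregator} $g_t:\reals^{h_t}\times\{\pm1\}\to\reals^{h_{t+1}}$ acts on each row and has a bounded, Lipschitz Jacobian. The matrix $C_t$ is the average of this Jacobian over the rows. Dependence on earlier rounds can be encoded by extra heads.

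A \emph{$T$-round scheme} consists of aggregators $g_0,\dots,g_{T-1}$ and a threshold $c_0>0$, none of which depends on $n$. It returns, up to sign, a column of $\bTh^T$ of norm at least $c_0$, or else a random guess. The column and the sign may be chosen by any rule, and $o(n)$ samples may be held out for this purpose.

\subsection{Reduction to Finite-Dimensional Noise}

A \emph{$k$-dimensional noise} is the law $\nu$ of a triple $(S,Y,\hY)$ drawn from \eqref{eq:model} in $\reals^k$, with mean vector $\gamma e_1$. Let $\cV$ be the set of admissible such laws, over all $k\ge1$. For a frame $\U\in\reals^{d\times k}$, let $P_{\nu,\U}$ be the law of
\[
\big(\U S+(\bm I-\U\U^\sT)G,\ \hY\big).
\]
This is an instance of \eqref{eq:model} with $\bmu=\gamma\U e_1$. The other columns of $\U$ are decoys: they influence the given label but say nothing about the true one.

Given $\eps\in(0,\frac12)$, perturb the features by
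\begin{equation}\label{eq:perturb}
\x_i'=\sqrt{1-\eps^2}\,\x_i+\eps G_i,\qquad \widetilde\x_i=\chi_i\,\bO\x_i'/\|\x_i'\|.
\end{equation}
Here the $\chi_i$ are independent chi variables with $d$ degrees of freedom, and $\bO$ is a single uniformly random rotation. This requires no knowledge of $\bmu$ or $\eta$. The next theorem is proved in Appendix~\ref{app:reduction}.

\begin{theorem}\label{thm:reduction}
Under Assumption~\ref{ass}, for each $\eps$ there is a finite set $\cN_\eps\subset\cV$, whose elements have flipping probabilities in $[\eps p,1-\eps p]$, with the following property. For all large $n$, all $\bmu$ and all admissible $\eta$, there are $\nu\in\cN_\eps$, a uniformly distributed frame $\U$ with $\gamma\U e_1=\bO\bmu$, and random labels $\bar y_1,\dots,\bar y_n$ such that:
\begin{enumerate}
\item[(i)] the expected number of $i$ with $\bar y_i\ne\hy_i$ is at most $\eps n$;
\item[(ii)] given $\U$, the pairs $(\widetilde\x_i,\bar y_i)$ are i.i.d., and their law is within total variation distance $C\eps$ of $P_{\nu,\U}$.
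\end{enumerate}
\end{theorem}

The reason is that $n$ labels carry at most $n$ bits. This is enough to locate a bounded number of directions in $\reals^d$, but not to orient the rest of $\eta$, which therefore acts like fresh randomness.

\subsection{Optimal Choice of Aggregator Functions}

Fix a $k$-dimensional noise $\nu$, and let $\ell(s,\hy)$ be the density of $S$ given $\hY=\hy$ with respect to $\Ga_k$. For a $k\times k$ matrix $0\preceq Q\preceq I$, define
\[
M=QS+(Q-Q^2)^{1/2}G,\qquad \ell_Q(m,\hy)=\E\,\ell\big(m+(I-Q)^{1/2}G,\hy\big).
\]
Then $\ell_Q(\cdot,\hy)$ is the density of $M$ given $\hY=\hy$ with respect to $\normal(0,Q)$. One should think of $M$ as the prediction of $k$ heads whose overlap with $\U$ is $Q$. Put
\begin{equation}\label{eq:defs}
\psi_\nu(Q)=\E\log\ell_Q(M,\hY),\qquad a_Q=\nabla_m\log\ell_Q,\qquad J_\nu(Q)=\E\big[a_Q(M,\hY)\,a_Q(M,\hY)^\sT\big],
\end{equation}
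the last two for $Q\prec I$.

\medskip\noindent\textbf{State evolution.} Starting from $\Lambda_0=Q_0=0$, let
\begin{equation}\label{eq:SE}
\Lambda_{t+1}=J_\nu(Q_t)/\alpha,\qquad Q_{t+1}=\Lambda_{t+1}(I+\Lambda_{t+1})^{-1},\qquad q_T=\inf_{\nu\in\cV}\,(Q_T)_{11}.
\end{equation}
The next theorem is proved in Appendix~\ref{app:retrain}.

\begin{theorem}\label{thm:retrain}
Under Assumption~\ref{ass}, the following hold for every $T\ge1$.
\begin{enumerate}
\item[(i)] Every $T$-round scheme has worst-case error at least $\Phi(-\gamma\sqrt{q_T})-o(1)$.
\item[(ii)] For every $\delta>0$, some $T$-round scheme with running time $O(nd)$ has worst-case error at most $\Phi(-\gamma\sqrt{q_T})+\delta+o(1)$.
\end{enumerate}
\end{theorem}

The scheme in (ii) runs the aggregators
\begin{equation}\label{eq:gstar}
g_t^*(r,\hy)=\alpha^{-1}a_{Q_t}\big((I-Q_t)r,\hy\big)
\end{equation}
side by side for all $\nu\in\cN_\eps$, and then selects one head without any clean labels. To compare \eqref{eq:gstar} with the rule for uniform noise, write $S-M=\gamma Y(I-Q)e_1+(I-Q)^{1/2}Z'$. The vector $Z'$ is standard Gaussian and independent of $(Y,M)$. Differentiating $\ell_Q$ gives
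\begin{equation}\label{eq:score}
a_Q(M,\hY)=(I-Q)^{-1}\E[S-M\mid M,\hY]=\gamma\,\E[Y\mid M,\hY]\,e_1+(I-Q)^{-1/2}\,\E[Z'\mid M,\hY].
\end{equation}
The first term is the aggregator of \cite{jdem}. The second vanishes for uniform noise. In general it accounts for the fact that the given label also says something about the Gaussian part of the features.

\section{Minimax Error over All Learners}

Let $R_n$ be the infimum of the worst-case error over all learners. They may be randomized, take any amount of time, and return nonlinear classifiers. For $0\preceq Q\prec I$ define
\begin{equation}\label{eq:potential}
\Psi_{\nu,\alpha}(Q)=\psi_\nu(Q)-\alpha H(Q),\qquad H(Q)=-\tfrac12\log\det(I-Q)-\tfrac12\tr Q=\sum_{j\ge2}\frac{\tr Q^j}{2j},
\end{equation}
and
\[
q_\star(\alpha)=\inf_{\nu\in\cV}\ \max\big\{Q_{11}:\ Q\text{ maximizes }\Psi_{\nu,\alpha}\big\}.
\]
The next theorem is proved in Appendix~\ref{app:minimax}.

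\begin{theorem}\label{thm:minimax}
Under Assumption~\ref{ass}, for every $\alpha'>\alpha$,
\[
\Phi\big(-\gamma\sqrt{q_\star(\alpha)}\big)\le\liminf_{n\to\infty}R_n\le\limsup_{n\to\infty}R_n\le\Phi\big(-\gamma\sqrt{q_\star(\alpha')}\big).
\]
In particular $q_\star$ is non-increasing, and $R_n\to\Phi(-\gamma\sqrt{q_\star(\alpha)})$ for all but countably many $\alpha$.
\end{theorem}

The rest of this section concerns the constraint \textsf{(avg)}.

\medskip\noindent\textbf{Breakdown point.} Let $\pl\in(0,\frac12)$ be the unique solution of
\[
(1-2\pl)\,\gamma=2\phi\big(\Phi^{-1}(\pl)\big).
\]
Set $p_\star=\pu$ if $\alpha<\gamma^4$. If $\alpha\ge\gamma^4$, let $p_\star$ be the value of the convex program
\begin{equation}\label{eq:pstar}
p_\star=\inf\big\{\prob_\nu(\hY\ne Y):\ \nu\text{ is one-dimensional, and }\psi_\nu(q)\le\alpha H(q)\text{ for all }q\in[0,1)\big\}.
\end{equation}
The next theorem is proved in Appendix~\ref{app:breakdown}.

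\begin{theorem}\label{thm:breakdown}
For all $\alpha,\gamma>0$ and $p\in(0,\frac12)$, the following hold.
\begin{enumerate}
\item[(i)] If $p<p_\star$, then $\limsup R_n<\frac12$. If $p>p_\star$, then $R_n\to\frac12$.
\item[(ii)] If $\alpha\ge\gamma^4$, then $\pl\le p_\star<\pu$. Hence $p_\star$ jumps at $\alpha=\gamma^4$.
\item[(iii)] There is an absolute constant $\gamma_0$ such that $p_\star=\pl$ whenever $\alpha\ge\gamma^4$ and either $\gamma\ge\gamma_0$ or $\alpha\ge6e^{\gamma^2/2}\cosh(\gamma^2)$.
\item[(iv)] For every $T\ge1$, $q_T>0$ if and only if $p<\pl$.
\end{enumerate}
\end{theorem}

For $\gamma\ge\gamma_0$ the breakdown point thus takes exactly two values, and both are attained in polynomial time. One round of training attains $\pl$. When $\alpha<\gamma^4$, the top principal component is correlated with $\pm\bmu$ \cite{bgn12}, and Lemma~\ref{lem:select} finds its sign for every $p<\pu$, however weak the correlation. For orientation, $\gamma=1.5$ gives $\pl\approx0.277$ and $\pu\approx0.433$.

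\medskip\noindent\textbf{Discussion.} The variational problems can be solved at both ends of the proportional regime (Appendix~\ref{app:limits}).

\begin{propo}\label{prop:limits}
(i) Fix $p\in(0,\frac12)$, and let $\alpha,\gamma\to\infty$ with $\gamma^2/\sqrt\alpha\to\lambda\in(0,\infty)$. Then $\gamma^2q_T\to\omega_T$, where $\omega_0=0$,
\[
\omega_{t+1}=\lambda^2\,\E\Big[\E\big[Y\mid\sqrt{\omega_t}\,Y+G,\ \hY\big]^2\Big],
\]
and $\hY$ is $Y$ flipped with constant probability $p$.

(ii) Fix $\gamma$ and $p\in(0,\pu)$, and let $\alpha\to0$. Then $1-q_\star(\alpha)\sim\alpha/I_\gamma$, where $I_\gamma=\gamma^2\,\E\tanh^2(\gamma^2+\gamma G)$. This fails if the infimum defining $q_\star$ is restricted to $k=1$.
\end{propo}

The recursion in (i) is the limit of the optimal state evolution in \cite[Theorem 3.2]{jdem}. So when $d\gg n$, uniform noise is least favorable, and the error curve computed there is minimax in every round. The constant in (ii) is the one obtained from \eqref{eq:potential} when the labels are independent of the features. So when $n\gg d$, a decoy makes the labels worthless to leading order, except for fixing a sign.

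The last result (Appendix~\ref{app:adaptive}) shows that it matters that each label is corrupted without looking at the other examples.

\begin{propo}\label{prop:adaptive}
Let $p\in(0,\frac12)$ and $\alpha>\gamma^4/(4p^2)$, and let $\bmu$ be uniform on its sphere. There is an adversary who sees $\bmu$ and the whole clean sample and flips at most $pn+o(n)$ labels, such that for every $\delta>0$, no learner returns a linear classifier with
\[
P_e\le\Phi\Big(-\frac{(1-2p)\gamma^2}{\sqrt{\gamma^2+\alpha}}\Big)-\delta
\]
with probability tending to one.
\end{propo}

In the limit of Proposition~\ref{prop:limits}(i) with $\lambda<2p$, this bound becomes $\Phi(-(1-2p)\lambda)=\Phi(-\sqrt{\omega_1})$. The estimator $\X^\sT\hby/n$ attains this value against every such adversary, so retraining gains nothing there.

\section{Conclusion}

We determined the exact worst-case error of retraining, and of learning in general, in a Gaussian mixture whose label noise is known only through its rate. Both results rest on a reduction from arbitrary noise to noise with boundedly many directions.

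The results have limitations. The formulas for $q_T$ and $q_\star$ contain an infimum over finite-dimensional noises, which we solve only in two limits and for the purpose of locating the breakdown point. The number of heads grows very quickly with the accuracy, and the learner in Theorem~\ref{thm:minimax} takes exponential time. We do not know for which $p<\pl$ one has $q_T\to q_\star$. We also assume balanced classes and identity covariance.

\newpage
\appendix
\begin{center}{\LARGE\bf Appendix}\end{center}

\section{Two Auxiliary Lemmas}

We drop the subscript $\nu$ when it is clear. Each label has probability at least $\frac12-p$, so $\ell(s,\hy)\le C\cosh(\gamma s_1)$. In particular $\ell$ is bounded in $L^2(\Ga_k)$, uniformly in $k$. We also use that $f\mapsto\int f\log f$ is uniformly continuous on bounded sets of nonnegative functions in $L^2$ of a probability measure.

\begin{lemma}\label{lem:basic}
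For every $\nu\in\cV$, with constants that do not depend on $k$:
\begin{enumerate}
\item[(i)] $\psi$ is continuous on $\{0\preceq Q\preceq I\}$, and $0\le\psi\le\gamma^2/2+\log2$. For $Q\prec I$ we have $\nabla\psi=J/2$ and $\tr J(Q)\le(\gamma+(1-\|Q\|)^{-1/2})^2$.
\item[(ii)] If $Q\preceq Q'$, then $J(Q)\preceq J(Q')$. If $u$ is a real random variable and $u\mapsto Q_u$ is non-decreasing, then $\E\psi(Q_u)\ge\psi(\E Q_u)$.
\item[(iii)] If the flipping probabilities lie in $[\eps p,1-\eps p]$ and $\|Q\|\le1-c$, then $a_Q$ and its first two derivatives are bounded, as multilinear forms, by $C\log^{3/2}(1/\eps)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The map $Q\mapsto\ell_Q(Q^{1/2}\cdot,\hy)$ is continuous into $L^2(\Ga_k)$, which gives continuity. Data processing gives $\psi\le\KL(S\|\Ga_k)+I(S;\hY)\le\gamma^2/2+\log2$. For $D\succeq0$, let $m_t$ be a Brownian motion with covariance $D$, started from $\normal(0,Q)$. Then $\ell_{Q+tD}(m_t,\hy)$ is a martingale, and It\^o's formula for $x\log x$ gives $\frac{d}{dt}\psi(Q+tD)=\frac12\ip{D}{J(Q+tD)}$. Such directions span the symmetric matrices, and $J$ is continuous. For the trace, use \eqref{eq:score}. Given $M$, the vector $\E[Z'|M,\hY]$ has mean zero and takes two values. It therefore lies on a line through the origin, and its second moment is at most $1$.

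(ii) We have $\ell_Q(m,\hy)=\E\,\ell_{Q'}(m+(Q'-Q)^{1/2}G,\hy)$. Differentiating shows that $a_Q$ is a conditional expectation of $a_{Q'}$, so $J(Q)\preceq J(Q')$. Hence $\psi$ is convex on every segment with ordered endpoints. In a finite chain, the top element dominates any average of the others, so the last claim follows by induction. The general case follows by approximation.

(iii) Given $M=m$ and $\hY=\hy$, the vector $S-m$ has density at most $1/(\eps p)$ with respect to a mixture of $\normal(\pm\gamma(I-Q)e_1,I-Q)$. The same tilted measure is defined for every $m\in\reals^k$. Its one-dimensional marginals have $j$-th absolute moments at most $C\log^{j/2}(1/\eps)$ for $j\le3$. The $j$-th derivative of $\log\ell_Q$ is the $j$-th cumulant of $(I-Q)^{-1}(S-m)$, minus $(I-Q)^{-1}$ when $j=2$.
\end{proof}

The second lemma selects a classifier without clean labels. The error against held-out noisy labels cannot be used for this, since it may favor a decoy.

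\begin{lemma}\label{lem:select}
Let Assumption~\ref{ass} hold. Let $\cL$ be a finite list of unit vectors, independent of $2n'$ further samples, where $n'\ge n/\log n$ and $\delta:=\log(n|\cL|)/n'\le1$. In time $O(|\cL|n'd)$ one can choose $\bth\in\pm\cL$ such that, uniformly in $\bmu$ and $\eta$,
\[
\ip{\bth}{\bmu}\ge\max_{\bth'\in\cL}|\ip{\bth'}{\bmu}|-C\delta^{1/4}-o_P(1).
\]
\end{lemma}

\begin{proof}
We have $\E\ip{\x}{\bth}^2=1+\ip{\bmu}{\bth}^2$. Choose $\bth\in\cL$ to maximize the empirical second moment on $n'$ samples. By Bernstein's inequality and a union bound, $\beta=\ip{\bmu}{\bth}$ satisfies the claim in absolute value. It remains to find the sign of $\beta$ with high probability when $|\beta|\ge\beta_0$, for each fixed $\beta_0>0$.

There is a bounded odd function $b$ with $\E[\hy\,b(\ip{\x}{\bmu})]\ge2c$ for all admissible $\eta$. Under \textsf{(avg)}, $b=\sign$ gives at least $2(\pu-p)$. Under \textsf{(sup)}, take $b(s)=\sign(s)1_{|s|>s_0}$, with $s_0$ so large that $\E[\hy|\x]\sign\ip{\x}{\bmu}\ge\frac12-p$ on this set. Approximating $b$ in $L^1$, we get a fixed odd polynomial $P(s)=\sum_jc_js^j$ with $\E[\hy P(\ip{\x}{\bmu})]\ge c$.

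Split the other $n'$ samples into a bounded number of equal blocks. The average $\bm w_l$ of $\x\ip{\x}{\bth}-\bth$ over block $l$ has mean $\beta\bmu$ and covariance at most $(C/n')\bm I$. Thus $\E\|\bm w_l\|^2\le C\log n$. Let $A_j$ be the average of $\hy\prod_{l\le j}\ip{\x}{\bm w_l}$ over a further block. Then $\E A_j=\beta^j\,\E[\hy\ip{\x}{\bmu}^j]$, and the Efron--Stein inequality over the $j+1$ blocks gives $\Var A_j\le C(\log n)^j/n'\to0$. One more block gives a consistent estimate $\widehat\beta$ of $|\beta|$. Then
\[
\textstyle\sum_jc_jA_j/\widehat\beta^{\,j}=\sign(\beta)\,\E[\hy P(\ip{\x}{\bmu})]+o_P(1),
\]
which reveals the sign.
\end{proof}

\section{Proof of Theorem~\ref{thm:reduction}}\label{app:reduction}

\noindent\textbf{Influential directions.} Write $\x'=y\sqrt{1-\eps^2}\,\bmu+\z'$, where $\z'$ is standard Gaussian. The flipping probability given $(y,\z')$ is
\[
f(y,\z')=\E_G\,\eta\big(y\bmu+\sqrt{1-\eps^2}\,\z'+\eps G,\ y\big).
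\]
It is smooth in $\z'$, and Gaussian integration by parts gives $\|\nabla f\|\le1/\eps$. So $\E[\nabla f\nabla f^\sT]$ has trace at most $\eps^{-2}$. Let $V$ be a $k$-dimensional subspace that contains $\bmu$ and the top $k-1$ eigenvectors of this matrix. Then
\begin{equation}\label{eq:influence}
\E\ip{\nabla f}{\bm u}^2\le\|\bm u\|^2/(k\eps^2)\qquad\text{for all }\bm u\in V^\perp.
\end{equation}
Let $\U_0$ be a frame spanning $V$ with first column $\bmu/\gamma$, and put $\U=\bO\U_0$. Write $\bO=\bO_1\bO_2$ with independent factors, where $\bO_1$ is uniform and $\bO_2$ is uniform on the group $\mathcal R\cong SO(d-k)$ of rotations that fix $V$ pointwise. Then $\U=\bO_1\U_0$. We condition on $\bO_1$ and take it to be the identity.

\medskip\noindent\textbf{The other directions cannot be learned.} Let $\bm w_i=\bO_2\z_i'$, and let $\xi_i$ indicate that label $i$ is flipped. The pairs $(y_i,\bm w_i)$ are i.i.d. and independent of $\bO_2$. Let $\pi_i$ be the conditional law of $\bO_2$ given $(y_j,\bm w_j,\xi_j)_{j<i}$, and let $\pi$ be the Haar measure on $\mathcal R$. Only the bits $\xi_j$ carry information, so $\E\KL(\pi_i\|\pi)\le n\log2$. Put
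\[
f_i(y,\bm w)=\int f(y,\bm R^\sT\bm w)\,\pi_i(d\bm R),\qquad \bar f(y,\bm w)=\int f(y,\bm R^\sT\bm w)\,\pi(d\bm R),\qquad \Delta=f_i-\bar f.
\]
Given the past and $(y_i,\bm w_i)$, the bit $\xi_i$ has mean $f_i(y_i,\bm w_i)$.

Fix the past, and define $F(\bm R)=\E[f(y,\bm R^\sT\bm w)\Delta(y,\bm w)]$ for a fresh pair $(y,\bm w)$. Then
\[
\|\Delta\|_{L^2}^2=\int F\,d\pi_i-\int F\,d\pi.
\]
We claim that $F$ has a small Lipschitz constant. Let $f^{\bm R}(y,\bm w)=f(y,\bm R^\sT\bm w)$, which also satisfies \eqref{eq:influence}. Let $\bm A$ be an antisymmetric matrix supported on $V^\perp$. Up to sign, the derivative of $t\mapsto F(e^{t\bm A}\bm R)$ at zero is
\[
\E\big[\Delta\,\ip{\nabla f^{\bm R}}{\bm A\bm w}\big]=\E\ip{\nabla f^{\bm R}}{\bm A\nabla\Delta}.
\]
Here we integrated by parts; the Hessian term vanishes because $\bm A$ is antisymmetric. By \eqref{eq:influence} and $\|\nabla\Delta\|\le2/\eps$, the right side is at most $L\|\bm A\|_F$ in absolute value, where $L=2/(\eps^2\sqrt k)$.

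The logarithmic Sobolev inequality on $SO(d-k)$ \cite[Chapter 5]{meckes} implies that such a function satisfies $\log\int e^{t(F-\int Fd\pi)}d\pi\le Ct^2L^2/(d-k)$ for all $t$. By the Donsker--Varadhan inequality, $\|\Delta\|_{L^2}^2\le CL\sqrt{\KL(\pi_i\|\pi)/(d-k)}$. Hence
\[
\E\|f_i-\bar f\|_{L^2}^2\le\frac{C}{\eps^2\sqrt k}\le\eps^2
\]
for $k=\lceil C^2\eps^{-8}\rceil$. For $i=1,2,\dots$ in turn, use fresh randomness to couple $\xi_i$ maximally with a bit $\bar\xi_i$ of conditional mean $\bar f(y_i,\bm w_i)$. Let $\bar y_i=(1-2\bar\xi_i)y_i$. This gives (i), and the triples $(y_i,\bm w_i,\bar y_i)$ are i.i.d.

\medskip\noindent\textbf{Removing the radius.} Write $\bO\x'=(s,\varrho\,\bm\omega)\in V\oplus V^\perp$, with $\|\bm\omega\|=1$. The function $\bar f$ depends only on $(y,s,\varrho)$, so $\bm\omega$ is uniform and independent of $(s,\varrho,y,\bar y)$. The vector $\widetilde\x$ is determined by $\bm\omega$, its norm $\chi$, and its $V$-component $\tilde s=\chi s/(\|s\|^2+\varrho^2)^{1/2}$.

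Given $(\varrho,\chi)$, the joint density of $(s,y,\bar y)$ is a Gaussian density times a bounded $\eps^{-1}$-Lipschitz function of $s$. The injective map $s\mapsto\tilde s$ tends to the identity in $C^1$ on compact sets, in probability. So the law of $(\tilde s,y,\bar y,\chi)$ is within $o(1)$ of that of $(s,y,\bar y,\chi)$ in total variation, uniformly in $\eta$. At a further cost $o(1)$ we may replace $\chi^2$ by $\|s\|^2$ plus an independent chi-square variable with $d-k$ degrees of freedom. After this, the $V^\perp$-component is an independent standard Gaussian vector.

The flipping probability is now $f^\circ=\E[f\mid y,\z'_V]$. It satisfies the same constraint as $\eta$, and it is $\eps^{-1}$-Lipschitz. Shifting the class means from $\pm\sqrt{1-\eps^2}\gamma e_1$ to $\pm\gamma e_1$, while keeping $f^\circ$ as a function of $(y,\z_V')$, therefore costs at most $C\eps$ in total variation. Finally, the admissible $\eps^{-1}$-Lipschitz flipping functions on $\reals^k$ are totally bounded in $L^1$. Take a finite $\eps$-net among them, and replace each element $f^\circ$ by $(1-\eps)f^\circ+\eps p$. This defines $\cN_\eps$ and proves (ii). \qed

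\section{Proof of Theorem~\ref{thm:retrain}}\label{app:retrain}

We use state evolution for vector-valued AMP \cite{jm13,gb23}, in the following form. Let $\bm Z$ be an $n\times d'$ standard Gaussian matrix with $d'/n\to\alpha$. Let $w_i$ be i.i.d., sub-Gaussian and independent of $\bm Z$. Let $f_t$ be Lipschitz, with Lipschitz Jacobian in its first argument, and let $C_t$ be its average Jacobian. Consider the iteration, started from zero,
\[
\bm\Xi^{t+1}=\tfrac1n\bm Z^\sT f_t(\bm V^t,\bm w)-\bm\Xi^tC_t^\sT,\qquad \bm V^{t+1}=\bm Z\bm\Xi^{t+1}-\tfrac{d'}nf_t(\bm V^t,\bm w).
\]
Then, in probability, $(\bm\Xi^t)^\sT\bm\Xi^t\to\Sigma_t$, and the empirical law of $(V_i^t,w_i)$ converges with its second moments to that of $(\Sigma_t^{1/2}G,w)$. Here $\Sigma_0=0$ and $\Sigma_{t+1}=\alpha\E[f_tf_t^\sT]$.

Under $P_{\nu,\U}$, in a basis that begins with $\U$, we have $\X=[\bm S,\bm Z]$ with $\bm Z$ independent of $(\bm S,\hby)$. Apply the result above with $f_t(v,S,\hY)=g_t(B_tS+v,\hY)$. By induction and Lipschitz continuity, the iterates \eqref{eq:amp1}--\eqref{eq:amp2} satisfy
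\begin{equation}\label{eq:limits}
(\bTh^t)^\sT\U\to B_t,\qquad(\bTh^t)^\sT\bTh^t\to B_tB_t^\sT+\Sigma_t,
\end{equation}
where $B_0=0$ and, with $g_t$ evaluated at $(B_tS+\Sigma_t^{1/2}G,\hY)$,
\[
B_{t+1}=\E[g_tS^\sT]-\E[\partial g_t]B_t,\qquad\Sigma_{t+1}=\alpha\,\E[g_tg_t^\sT].
\]

\medskip\noindent\textbf{Part (i).} Fix $\nu\in\cV$. We claim that there are matrices $A_t$ with
\[
B_t=A_t\Lambda_t,\qquad\Sigma_t\succeq A_t\Lambda_tA_t^\sT.
\]
This holds for $t=0$. If it holds for $t$, the first argument of $g_t$ can be realized as $A_t(\Lambda_tS+\Lambda_t^{1/2}G)$ plus independent Gaussian noise. Note that $\Lambda_tS+\Lambda_t^{1/2}G=(I-Q_t)^{-1}M$. Stein's lemma and \eqref{eq:score} give
\[
B_{t+1}=\E\big[g_t\,(S-\Lambda_t^{1/2}G)^\sT\big]=\E\big[g_t\,(S-M)^\sT\big](I-Q_t)^{-1}=\E[g_ta_{Q_t}^\sT].
\]
Write $g_t=\alpha^{-1}A_{t+1}a_{Q_t}+g^\perp$ with $\E[g^\perp a_{Q_t}^\sT]=0$. Then $B_{t+1}=A_{t+1}\Lambda_{t+1}$ and $\Sigma_{t+1}\succeq A_{t+1}\Lambda_{t+1}A_{t+1}^\sT$, as claimed.

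Consider a column of $\bTh^T$ with nonzero limiting norm, and let $b^\sT$ be the corresponding row of $A_T$. By \eqref{eq:limits}, its inner product with $\bmu/\gamma$ tends to $b^\sT\Lambda_Te_1$, and its limiting squared norm is at least $b^\sT(\Lambda_T^2+\Lambda_T)b$. By the Cauchy--Schwarz inequality, its squared cosine with $\bmu$ is at most $(Q_T)_{11}+o_P(1)$. Taking the infimum over $\nu$ proves (i).

For the aggregators \eqref{eq:gstar}, the same computation gives $B_t=\Sigma_t=\Lambda_t$. Hence the vector
\[
\bth_\nu=\bTh^T(I-Q_T)e_1
\]
satisfies $\ip{\bth_\nu}{\U e_1}\to(Q_T)_{11}$ and $\|\bth_\nu\|^2\to(Q_T)_{11}$ under $P_{\nu,\U}$. Multiplying the last aggregator by $e_1^\sT(I-Q_T)$ makes it a head.

\medskip\noindent\textbf{Part (ii).} We may assume $q_T>0$. The scheme computes $\bth_\nu$ for all $\nu\in\cN_\eps$ in parallel. It keeps those of norm at least $\sqrt{q_T}/2$, normalizes them, and applies Lemma~\ref{lem:select} with $n'=\lceil n/\log n\rceil$. We must show that one head is good.

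The iteration is rotation equivariant, so we may run it on $\X\bO^\sT$. With high probability this matrix is within $C\eps\sqrt n$ of $\widetilde\X$ in operator norm. Let $\nu$ be given by Theorem~\ref{thm:reduction}. By maximal coupling and Markov's inequality, with probability $1-C\sqrt\eps$ the sample $(\widetilde\X,\hby)$ agrees with an i.i.d. sample from $P_{\nu,\U}$ outside a set $\mathcal I$ of at most $\sqrt\eps n$ rows. All these feature matrices have norm at most $C\sqrt n$ with high probability.

We compare the runs of \eqref{eq:gstar} for this $\nu$ on the actual sample and on the i.i.d. sample, marking the latter by primes. Induction with Lemma~\ref{lem:basic}(i) gives $\|Q_t\|\le1-c$ for $t\le T$. By Lemma~\ref{lem:basic}(iii), the aggregators and their first two derivatives are bounded by $L=C\log^{3/2}(1/\eps)\ge1$. Neither bound depends on $k$. It follows that $\|\bTh^t\|_F\le(CL)^t$. Let
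\[
e_t=\|\bTh^t-\bTh'^t\|_F+n^{-1/2}\|(\bm R^t-\bm R'^t)_{\mathcal I^c}\|_F.
\]
Both $n^{-1/2}\|g_t-g_t'\|_F$ and $\|C_t-C_t'\|$ are at most $L(e_t+2\eps^{1/4})$. Also $n^{-1}\|(\X\bO^\sT-\X')^\sT g_t'\|_F\le CL\eps^{1/4}$, as one sees by treating the rows inside and outside $\mathcal I$ separately. Thus $e_{t+1}\le(CL)^{t+1}(e_t+\eps^{1/4})$, and
\[
e_T\le C\eps^{1/4}\log^C(1/\eps)=o_\eps(1).
\]
So with probability $1-o_\eps(1)$, the head $\bth_\nu$ passes the threshold and has cosine at least $\sqrt{q_T}-o_\eps(1)$ with $\bmu$. This is uniform in $(\bmu,\eta)$ because $\cN_\eps$ is finite. Taking $\eps$ small proves (ii). \qed

\section{Proof of Theorem~\ref{thm:minimax}}\label{app:minimax}

\subsection{The Bayes problem for a fixed noise}

Fix $\nu\in\cV$. In this subsection, constants may depend on $k$ and on $\eps$. Let $\U$ be a uniform frame. The data $\mathcal D$ consist of $n$ samples from $P_{\nu,\U}$ and the side information $\bm W=\U r^{1/2}+\bm G$, where $r\succeq0$ is a $k\times k$ matrix. Under the \emph{null law}, with expectation $\E_0$, the features and $\bm W$ are standard Gaussian, the labels have the law of $\hY$, and everything is independent. Let $L$ be the log-likelihood ratio of $\mathcal D$ against the null law, and put $K(n,d,r)=\E L$.

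Write $\E_{\mathcal D}$ for the posterior expectation, and $\U_1,\U_2$ for independent posterior draws. Put
\[
\bU=\E_{\mathcal D}\U,\qquad Q_{\mathcal D}=\bU^\sT\bU,\qquad\bar Q(n,d,r)=\E Q_{\mathcal D}.
\]
The matrix $\bar Q$ can only increase when information is added.

Increasing $r$ to $r+sD$, with $D\succeq0$, amounts to observing $\U D^{1/2}$ in white noise for time $s$. Let $\mathcal B$ be the innovation Brownian motion, and let $\mathcal C$ be the posterior covariance of the entries of $\U$. The filtering equations give
\begin{equation}\label{eq:filter}
dL=\ip{\bU D^{1/2}}{d\mathcal B}+\tfrac12\ip{D}{Q_{\mathcal D}}\,ds,\qquad \frac{d}{ds}\tr\bar Q(n,d,r+sI)=\E\|\mathcal C\|_F^2.
\end{equation}
In particular $\nabla_rK=\bar Q/2$. By the chain rule,
\begin{equation}\label{eq:row}
K(n+1,d,r)-K(n,d,r)=\E\,\E_0[\bar\ell\log\bar\ell]\in[0,\psi(I)],\qquad\bar\ell(\x,\hy)=\E_{\mathcal D}\,\ell(\U^\sT\x,\hy).
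\end{equation}

\begin{lemma}\label{lem:overlap}
Let $N\to\infty$, $n\le CN$ and $0\preceq r_0\preceq CNI$. Let $r=r_0+uI$, where $u$ is uniform on $[0,w]$ and $cN\le w\le CN$. Write $A\approx B$ if $\E\|A-B\|\to0$ uniformly, the expectation including $u$. With $\bar Q=\bar Q(n,d,r)$:
\begin{enumerate}
\item[(i)] $\bar Q(n+1,d,r+r')\approx\bar Q$ whenever $0\preceq r'\preceq N^{3/4}I$;
\item[(ii)] $\U_1^\sT\U_2\approx\U_1^\sT\bU\approx Q_{\mathcal D}\approx\bar Q$;
\item[(iii)] for $f\in L^2(\Ga_k)$, we have $\E_{\mathcal D}f(\U^\sT\cdot)\approx f_{Q_{\mathcal D}}(\bU^\sT\cdot)$ in $L^2(\Ga_d)$, where $f_Q$ is defined like $\ell_Q$;
\item[(iv)] $K(n+1,d,r)-K(n,d,r)\approx\psi(\bar Q)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $s=N^{3/4}$ and omit the argument $d$.

(i) By \eqref{eq:row}, the increments of $K(n+1,\cdot)$ and $K(n,\cdot)$ from $r+r'$ to $r+r'+s\,ee^\sT$ differ by at most $C$, for every unit vector $e$. Since the gradients are monotone,
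\[
\bar Q(n,r)\preceq\bar Q(n+1,r+r')\preceq\bar Q(n,r+2sI)+(C/s)I.
\]
The function $u\mapsto\tr\bar Q$ is monotone with values in $[0,k]$, so $\E_u\tr[\bar Q(n,r+2sI)-\bar Q(n,r)]\le2ks/w\to0$.

(ii) By \eqref{eq:filter}, $\E\|\mathcal C\|_F^2\le k/w$. We have $\U_1^\sT\U_2-Q_{\mathcal D}=(\U_1-\bU)^\sT\U_2+\bU^\sT(\U_2-\bU)$, and each entry of either term has posterior second moment at most $\|\mathcal C\|$. This proves the first two relations.

For the third, we first check that $\Var L\le CN$ for every $r\preceq CNI$. By rotation invariance we may condition on $\U$, after which the samples are independent. Deleting a sample changes $L$ by a variable of second moment $\E\,\E_0[\bar\ell\log^2\bar\ell]\le1+\E_0\ell^2$. The gradient of $L$ in $\bm G$ has squared norm at most $\tr r$. The Efron--Stein and Gaussian Poincar\'e inequalities give the claim. Now apply \eqref{eq:filter} with $D=ee^\sT$ for time $s$. During this time the martingale $\bU$ moves by $o(1)$ in mean square, by (i). Hence
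\[
e^\sT Q_{\mathcal D}e\approx\frac2s\big[L(r+sD)-L(r)\big].
\]
Given $u$, the right side has variance $O(N/s^2)\to0$. So $Q_{\mathcal D}\approx\bar Q$.

(iii) Let $\Gamma(R)=\E f(G_1)f(G_2)$, where $G_1,G_2$ are standard Gaussian vectors with cross-covariance $R$. Approximating $f$ by bounded continuous functions shows that $\Gamma$ is continuous on $\{\|R\|\le1\}$. The squared $L^2$ distance in (iii) equals
\[
\E_{\mathcal D}\Gamma(\U_1^\sT\U_2)-2\,\E_{\mathcal D}\Gamma(\U_1^\sT\bU)+\Gamma(Q_{\mathcal D}),
\]
which is $\approx0$ by (ii).

(iv) By \eqref{eq:row} and (iii), the increment is $\approx\E_{\text{data}}\psi(Q_{\mathcal D})$. Now use (ii).
\end{proof}

\begin{propo}\label{prop:free}
For every $b\succeq0$, as $d/n\to\alpha$,
\[
\tfrac1nK(n,d,nb)\to F(b):=\max_Q\big\{\Psi_{\nu,\alpha}(Q)+\tfrac12\ip{b}{Q}\big\}.
\]
\end{propo}

\begin{proof}
Denote the final sample size by $N$, and let $u$ be uniform on $[0,\eps]$.

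\emph{Lower bound.} Fix $0\preceq Q\prec I$. The entries of $\U$ are uncorrelated with variance $1/d$. The Gaussian upper bound on $I(\U;\bm W)$ therefore gives
\begin{equation}\label{eq:initial}
K(0,d,r)\ge\tfrac12\tr r-\tfrac d2\log\det(I+r/d)=\max_{0\preceq Q'\prec I}\big\{\tfrac12\ip{r}{Q'}-dH(Q')\big\}.
\end{equation}
For $0\le n\le N$ define
\[
\kappa_n=\min_{r\succeq0}\big\{\E_uK(n,d,Nb+r+NuI)-\tfrac12\ip{r}{Q}\big\}.
\]
Taking $Q'=(I+Q)/2$ in \eqref{eq:initial} shows that the minimum is attained at some $r\preceq CNI$. Taking $Q'=Q$ shows that $\kappa_0\ge\frac N2\ip bQ-dH(Q)$.

Let $r$ be a minimizer for $n+1$. The first-order condition says that $\E_u\bar Q(n+1,d,Nb+r+NuI)\succeq Q$. By Lemma~\ref{lem:overlap}(i), the same holds for $n$ in place of $n+1$, up to $o(1)$. Use this $r$ as a competitor for $\kappa_n$. Lemma~\ref{lem:overlap}(iv), Lemma~\ref{lem:basic}(ii) and the monotonicity of $\psi$ give
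\[
\kappa_{n+1}-\kappa_n\ge\E_u\psi(\bar Q)-o(1)\ge\psi(\E_u\bar Q)-o(1)\ge\psi(Q)-o(1).
\]
Finally, $\kappa_N\le K(N,d,Nb)+k\eps N$. Sum over $n$, let $\eps\to0$, and maximize over $Q$.

\emph{Upper bound.} We first show that
\begin{equation}\label{eq:column}
K(n,d-1,r)\ge K(n,d,r)+H\big(\bar Q(n,d,r)\big)-C/d.
\end{equation}
Reveal a vector $\bv\sim\normal(\bm0,\bm I-\U\U^\sT)$, whose null law is $\Ga_d$. Given $\bv$, the frame is uniform in $\bv^\perp$, and the components of the data along $\bv$ are independent noise. The marginal divergence of $\bv$ is $\KL(\chi^2_{d-k}\|\chi^2_d)\le C/d$. So the divergence of $(\bv,\mathcal D)$ is at most $K(n,d-1,r)+C/d$. It also equals $K(n,d,r)+\E\KL(\mathrm{Law}(\bv|\mathcal D)\|\Ga_d)$. Among laws with given second moments, the Gaussian is closest to $\Ga_d$. Hence
\[
\KL(\mathrm{Law}(\bv|\mathcal D)\|\Ga_d)\ge H(\E_{\mathcal D}\U\U^\sT)\ge H(\bU\bU^\sT)=H(Q_{\mathcal D}).
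\]
Convexity of $H$ proves \eqref{eq:column}. Revealing $\bv$ increases $\bar Q$, so we may iterate: removing $j$ dimensions increases $K$ by at least $jH(\bar Q(n,d,r))-o(1)$, for bounded $j$.

Put $\bar K(n,d)=\E_uK(n,d,n(b+uI))$ for $\eps N\le n\le N$. By Lemma~\ref{lem:overlap}(i) and (iv),
\[
\bar K(n+1,d)-\bar K(n,d)=\E_u\big[\psi(\bar Q)+\tfrac12\ip{b+uI}{\bar Q}\big]+o(1),\qquad\bar Q=\bar Q(n,d,n(b+uI)).
\]
Let $j\in\{\lfloor\alpha\rfloor,\lceil\alpha\rceil\}$ be random with mean $\alpha$. Combining the last display with \eqref{eq:column} gives, uniformly for $d\ge\alpha\eps N/2$,
\[
\bar K(n+1,d)\le\E_j\bar K(n,d-j)+F(b+\eps I)+o(1).
\]
Iterate this inequality from $n=N$ down to $n=\lceil\eps N\rceil$, stopping early if the dimension falls below $\alpha\eps N/2$. By the law of large numbers, early stopping has probability $o(1)$. We always have $\bar K(n,d)\le n(\psi(I)+\tr b+k)$ and $F\ge0$. Hence
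\[
\limsup\tfrac1NK(N,d,Nb)\le F(b+\eps I)+\eps(\psi(I)+\tr b+k).
\]
Let $\eps\to0$.
\end{proof}

Let $q(\nu,\alpha)$ be the largest value of $Q_{11}$ among maximizers of $\Psi_{\nu,\alpha}$, and put $E=e_1e_1^\sT$. The maximizers in $F(b)$ stay in a compact subset of $\{Q\prec I\}$ for bounded $b$. By Danskin's theorem,
\begin{equation}\label{eq:danskin}
\frac2\tau\big[F(\tau E)-F(0)\big]\ \text{ decreases to }\ q(\nu,\alpha)\ \text{ as }\tau\downarrow0.
\end{equation}

\subsection{The lower bound on $R_n$}

Fix $\nu$, draw $\U$ uniformly, and give the learner the side information with $r=nuI$, where $u$ is uniform on $[0,\eps]$ and known. Given $\mathcal D$ and the true label $y$, a test point has density $\E_{\mathcal D}\exp(y\ip{\x}{\bmu}-\gamma^2/2)$ with respect to $\Ga_d$. By Lemma~\ref{lem:overlap}(iii), this law is close in total variation to $\normal(y\gamma\bU e_1,\bm I)$. With Lemma~\ref{lem:overlap}(ii), the Bayes error is $\E_u\Phi(-\gamma\bar Q_{11}^{1/2})+o(1)$. For every $\tau>0$, monotonicity and Proposition~\ref{prop:free} give
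\[
\bar Q_{11}\le\bar Q(n,d,n\eps I)_{11}\le\frac2\tau\big[F(\eps I+\tau E)-F(\eps I)\big]+o(1).
\]
Let $\eps\to0$ and then $\tau\to0$. By \eqref{eq:danskin}, $\liminf R_n\ge\Phi(-\gamma\sqrt{q(\nu,\alpha)})$. Now optimize over $\nu$.

\subsection{The upper bound on $R_n$}

Constants are again independent of $k$ and $\eps$, but may depend on $\alpha'$. We use $m=\lfloor d/\alpha'\rfloor$ samples to build a list, and the other $n-m\ge cn$ samples for Lemma~\ref{lem:select}. It suffices to build a list with $\log|\cL|\le n\cdot o_\eps(1)$ that, with probability $1-o_\eps(1)$, contains a vector of cosine at least $\sqrt{q_\star(\alpha')}-\eps$ with $\bmu$. We may assume $q_\star(\alpha')>0$. We work with the perturbed features \eqref{eq:perturb}, and undo the rotation $\bO$ at the end.

\medskip\noindent\textbf{An estimator with advice.} Let $\nu\in\cN_\eps$. Suppose that we have $m$ samples from $P_{\nu,\U}$ and the side information $\bm W$ with $r=muI$, where the learner draws $u$ uniformly from $[0,\eps/k]$. For each $u>0$, Proposition~\ref{prop:free} and \eqref{eq:danskin} give
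\[
\bar Q(m,d,muI)_{11}\ge\bar Q(m,d,muE)_{11}\ge\frac{2}{mu}\big[K(m,d,muE)-K(m,d,0)\big]\ge q(\nu,\alpha')-o(1).
\]
The true frame is itself a posterior draw. By Lemma~\ref{lem:overlap}(ii), both $\ip{\bU e_1}{\U e_1}$ and $\|\bU e_1\|^2$ equal $\bar Q_{11}+o_P(1)$. So $\bU e_1$ has the required cosine with probability $1-o(1)$.

\medskip\noindent\textbf{Guessing the advice.} Let $\nu$ and $\bar y_i$ be given by Theorem~\ref{thm:reduction}. Given $\U$, couple each $(\widetilde\x_i,\bar y_i)$ maximally with a draw from $P_{\nu,\U}$. Each coupling fails with probability $\eps'\le C\eps$; let $\mathcal I$ be the set of failures. For $i\in\mathcal I$, the draw comes independently from a residual law whose density with respect to the null law is at most $\ell(\U^\sT\x,\hy)/\eps'$. Since $\ell$ is bounded in $L^2$, its divergence is at most $\log(C/\eps'^2)$.

Let $\Omega$ consist of $\bm W$ and $m$ rows: the residual draws for $i\in\mathcal I$, and independent null rows for $i\notin\mathcal I$. Let $\mathcal F$ consist of $\U$, $u$, $\mathcal I$, the observed sample and the labels $\bar y_i$. Let $P_{\mathcal F}$ be the conditional law of $\Omega$ given $\mathcal F$, and let $P_0$ be its null law. Then
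\[
\E\KL(P_{\mathcal F}\|P_0)\le Cn\eps\log(1/\eps).
\]
The negative part of a log-likelihood ratio has mean at most $1$. So by Markov's inequality, $(dP_{\mathcal F}/dP_0)(\Omega)\le e^{\sqrt\eps n}$ with probability $1-o_\eps(1)$.

Given $\mathcal F$, call a value of $\Omega$ \emph{good} if the estimator above succeeds when it uses that value for $\bm W$ and for the rows in $\mathcal I$. With probability $1-o_\eps(1)$ over $\mathcal F$, the good values with likelihood ratio at most $e^{\sqrt\eps n}$ have $P_{\mathcal F}$-measure at least $\frac12$. They then have $P_0$-measure at least $\frac12e^{-\sqrt\eps n}$. Hence, among $\lceil ne^{\sqrt\eps n}\rceil$ independent draws from $P_0$, one is good with probability $1-o_\eps(1)$.

The learner runs the estimator for every $\nu\in\cN_\eps$, every such draw, every set $\mathcal I$ of at most $\sqrt\eps n$ rows, and every way of changing at most $\sqrt\eps n$ labels. With probability $1-o_\eps(1)$, the true $\mathcal I$ and $(\bar y_i)$ are among these choices. The resulting list has $\log|\cL|\le Cn\sqrt\eps\log(1/\eps)$ for large $n$. \qed

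\section{Proof of Theorem~\ref{thm:breakdown}}\label{app:breakdown}

\noindent\textbf{Two special noises.} For a one-dimensional noise, $\psi$ depends only on $f(s)=\E[\hY|S=s]$. We write it as $\psi_f$; it is convex in $f$. The least flipping rate that produces $f$ is $\frac12\E|f(S)-\tanh(\gamma S)|$.

The choice $f=0$ has rate $\pu$. Put $r=\gamma^2q$. By \eqref{eq:score},
\[
\frac{d\psi_0}{dr}=\tfrac12\E\big[\E[Y|M]^2\big]=\tfrac12e^{-r/2}\,\E\big[\sinh(\sqrt rG)\tanh(\sqrt rG)\big]<\tfrac r2\qquad(r>0),
\]
where we used $|\tanh t|<|t|$. The left side equals $(r-r^2)/2+O(r^3)$ near zero, and it never exceeds $\frac12$. Therefore
\begin{equation}\label{eq:slack}
\psi_0(q)=\tfrac14\gamma^4q^2-\sigma(\gamma^2q),
\end{equation}
where $\sigma$ is a fixed increasing function with $\sigma(r)\sim r^3/6$ at zero and $\sigma(\infty)=\infty$.

For any noise of rate at most $p<\frac12$, the Neyman--Pearson lemma gives
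\begin{equation}\label{eq:NP}
\E[\hY S_1]=\gamma-2\,\E[YS_1;\hY\ne Y]\ge(1-2p)\gamma-2\phi(\Phi^{-1}(p)).
\end{equation}
Equality holds only if the flipped labels are those with $YS_1>\gamma-\Phi^{-1}(p)$. The right side decreases strictly in $p$ and vanishes at $\pl$. Let $f_1$ be the extremal noise at $\pl$. It is odd and nonzero. The noise $f=0$ also has $\E[\hY S_1]=0$, so $\pl<\pu$.

\medskip\noindent\textbf{Part (iv).} If $p\ge\pl$, then $f_1$ is admissible. It has $\E[S|\hY]=0$, so $J(0)=0$ and every $Q_t$ vanishes. If $p<\pl$, then $J(0)_{11}\ge\E[\hY S_1]^2\ge c$ by \eqref{eq:NP}, while $\|J(0)\|\le C$. So $q_1>0$, and $q_T\ge q_1$ by Lemma~\ref{lem:basic}(ii).

\medskip\noindent\textbf{Part (i).} For $p\ge\pu$ we already know that $R_n=\frac12$. Let $p_\star<p<\pu$, so that $\alpha\ge\gamma^4$. Take a feasible noise in \eqref{eq:pstar} of rate less than $p$, and mix it with a little of $f=0$. By convexity and \eqref{eq:slack}, the mixture has $\psi(q)<\alpha H(q)$ for all $q>0$. Thus $q_\star(\alpha)=0$, and Theorem~\ref{thm:minimax} gives $R_n\to\frac12$.

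Now let $p<p_\star$. Every $f$ of rate at most $p$ has $\psi_f(q)>\alpha H(q)$ for some $q<1$. For $\alpha\ge\gamma^4$ this is the definition of $p_\star$. For $\alpha<\gamma^4$ it follows from $\psi_f\ge\psi_0$ and \eqref{eq:slack}. These $f$ form a weakly compact set, on which $f\mapsto\psi_f(q)$ is weakly lower semicontinuous. Hence there are $\alpha'>\alpha$ and $c_1>0$ such that each of them satisfies $\psi_f(q)-\alpha'H(q)\ge c_1$ for some $q$.

Take any $\nu\in\cV$, and let $q$ be such a value for the marginal law of $(S_1,Y,\hY)$. Let $Q$ maximize $\Psi=\Psi_{\nu,\alpha'}$. Then $H(Q)\le C$, so $\|Q\|\le1-c$. Let $Q^\circ$ be $Q$ with its first row and column replaced by zero. We have $\|Q^\circ\|\le1-c$, and $Q-Q^\circ$ has trace norm at most $3\sqrt{Q_{11}}$. By Lemma~\ref{lem:basic}(i), $\|\nabla\Psi\|\le C$ between $Q^\circ$ and $Q$. Relative entropy with respect to a product measure is superadditive, so
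\[
\Psi(Q)\ge\Psi(Q^\circ+qe_1e_1^\sT)\ge\Psi(Q^\circ)+c_1\ge\Psi(Q)-C\sqrt{Q_{11}}+c_1.
\]
Thus $Q_{11}\ge(c_1/C)^2$ uniformly in $\nu$, and Theorem~\ref{thm:minimax} gives $\limsup R_n<\frac12$.

\medskip\noindent\textbf{Parts (ii) and (iii).} A feasible noise in \eqref{eq:pstar} has $\psi'(0)=0$, hence $\E[\hY S]=0$. So $p_\star\ge\pl$.

Let $c_j$ be the orthonormal Hermite coefficients of $f_1(s)e^{-\gamma^2/2}\cosh(\gamma s)$, and put $A(q)=\sum_jc_j^2q^j$. We have $c_0=c_1=c_2=0$ and $A(1)\le\cosh(\gamma^2)$. Let $W=M/\sqrt q$. Then $A(q)$ is the squared $L^2(\Ga_1)$ norm of the density of the signed measure $\E[\hY;W\in\cdot\,]$. The density of $W$ itself with respect to $\Ga_1$ is $e^{-r/2}\cosh(\sqrt r\,w)\ge e^{-r/2}$. For the noise $tf_1$ with $0<t\le1$, the label $\hY$ is uniform, and so
\begin{equation}\label{eq:labelinfo}
\psi_{tf_1}(q)-\psi_0(q)=I(\hY;M)\le\E\big[\E[\hY|M]^2\big]\le t^2e^{\gamma^2q/2}A(q)\le t^2e^{\gamma^2/2}\cosh(\gamma^2)\,q^3.
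\end{equation}
On the other hand, if $\alpha\ge\gamma^4$, then \eqref{eq:slack} gives
\[
\alpha H(q)-\psi_0(q)\ge\alpha q^3/6+\sigma(\gamma^2q).
\]
So $tf_1$ is feasible for small $t$, and its rate is at most $t\pl+(1-t)\pu<\pu$. This proves (ii). If $\alpha\ge6e^{\gamma^2/2}\cosh(\gamma^2)$, we may take $t=1$.

It remains to show that $f_1$ is feasible for large $\gamma$. Choose $r_0$ with $\sigma(r_0)\ge\log2$. Since $I(\hY;M)\le\log 2$, only $r\le r_0$ matters. There, $\sigma(r)\ge c_2r^3$ for an absolute constant $c_2>0$, and \eqref{eq:labelinfo} gives
\[
I(\hY;M)\le e^{r_0/2}(r/r_0)^3A(r_0/\gamma^2).
\]
We claim that $A(r_0/\gamma^2)\to0$ as $\gamma\to\infty$. With $q=r_0/\gamma^2\to0$, we have $W=\sqrt{r_0}\,Y+\sqrt q\,(S-\gamma Y)+\sqrt{1-q}\,G$. Also $\E[\hY|Y]=(1-2\pl)Y\to0$. So the density of $\E[\hY;W\in\cdot\,]$ tends to zero pointwise. It is dominated by $\cosh(\sqrt{r_0}\,w)\in L^2(\Ga_1)$, which proves the claim. \qed

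\section{Proof of Proposition~\ref{prop:limits}}\label{app:limits}

\noindent\textbf{Part (i).} All estimates here are uniform in $\nu$. Lemma~\ref{lem:basic}(i) gives $\|\Lambda_t\|=O(\gamma^2/\alpha)=O(\gamma^{-2})$. The second term in \eqref{eq:score} is bounded in $L^2$, so
\[
\gamma^2(Q_{t+1})_{11}=\gamma^2(\Lambda_{t+1})_{11}+o(1)=\lambda^2\,\E\big[\E[Y|M,\hY]^2\big]+o(1).
\]
The Gaussian channel that defines $M$ contracts relative entropy with respect to $\Ga_k$ by the factor $\|Q_t\|$. Hence $I(M;\hY|Y)\le\|Q_t\|\,I(S;\hY|Y)\le\|Q_t\|\log2\to0$. By Pinsker's inequality, we may treat $M$ and $\hY$ as independent given $Y$, at cost $o(1)$. Then $M$ is equivalent to $\sqrt\omega\,Y+G$ with $\omega=\gamma^2(Q_t)_{11}$.

The resulting expectation is continuous and increasing in $\omega$. It is convex in the channel from $Y$ to $\hY$, and invariant under a global change of sign. Among channels with error at most $p$, it is therefore minimized by a symmetric one, and so by uniform flips with probability $p$. Induction on $t$ completes the proof.

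\medskip\noindent\textbf{Part (ii).} Let $Q$ maximize $\Psi_{\nu,\alpha}$, and put $\Lambda=Q(I-Q)^{-1}$ and $q=Q_{11}$. The first-order conditions are $J\preceq\alpha\Lambda$ and $(J-\alpha\Lambda)Q=0$. Since $J\succeq0$, they force $J=\alpha\Lambda$. Thus
\begin{equation}\label{eq:schur}
\frac1{1-q}=\min_{w:\,w_1=1}w^\sT\big(I+J(Q)/\alpha\big)w.
\end{equation}
Conditioning \eqref{eq:score} on $M$ gives $J(Q)\succeq2\psi_0'(q)e_1e_1^\sT$. Hence $q/(1-q)\ge2\psi_0'(q)/\alpha$. For $\alpha<\gamma^4$, the proof of Theorem~\ref{thm:breakdown}(i) shows that $q>0$. Since $\psi_0'(q)/q$ is bounded below, $q\to1$ uniformly in $\nu$ as $\alpha\to0$. Since $2\psi_0'(1)=I_\gamma$, we get $1-q\le(1+o(1))\alpha/I_\gamma$.

For the converse, take $k=2$ and $\E[\hY|S]=\tanh(\gamma\ip uS)$, where $u\ne e_1$ is a unit vector. This is achieved by an admissible noise if $u$ is close enough to $e_1$. Choose $w\perp u$ with $w_1=1$. The derivative of $\log\ell$ in direction $w$ is $\gamma\tanh(\gamma s_1)$, so $w^\sT J(Q)w\le I_\gamma$ by the argument for Lemma~\ref{lem:basic}(ii). Now \eqref{eq:schur} gives $1/(1-q)\le\|w\|^2+I_\gamma/\alpha$.

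Finally let $k=1$, and put $f_q(m)=\E[\hY|M=m]$. Then $J(q)\ge2\psi_0'(q)+\E f_q'(M)^2$. For $q$ near $1$ we have $\E[f_q(M)\sign M]\ge\pu-p$, so $\Var f_q(M)\ge(\pu-p)^2$. The Poincar\'e inequality for the law of $M$ bounds $\E f_q'(M)^2$ from below. So $\alpha/(1-q)$ stays above $I_\gamma$ by a positive constant. \qed

\section{Proof of Proposition~\ref{prop:adaptive}}\label{app:adaptive}

Put $\rho=1-2p$. Define a planted law as follows. The label $\hy_i$ is $y_i$ flipped independently with probability $p$. The vector $\bv\perp\bmu$ is uniform with $\|\bv\|^2=\gamma^2/(1-\rho^2)$. The features are
\[
\x_i=y_i\bmu+\xi_i\bv+\z_i,\qquad\xi_i=\hy_i-\rho y_i.
\]
Let $L$ be the likelihood ratio of $(\bmu,\X,\bm y)$ against the true Gaussian mixture. With primes denoting conditionally independent copies given $(\bmu,\bm y)$, its second moment is $\E\exp(\ip{\bm\xi}{\bm\xi'}\ip{\bv}{\bv'})$. The variables $\xi_i\xi_i'$ are centered, with range of length $2(1+\rho)$. By Hoeffding's lemma, the second moment is at most
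\[
\E\exp\big(n(1+\rho)^2\ip{\bv}{\bv'}^2/2\big).
\]
The cosine between $\bv$ and $\bv'$ is sub-Gaussian with variance proxy $1/(d-1)$, and $n(1+\rho)^2\|\bv\|^4/d\to\gamma^4/(4p^2\alpha)<1$. So the integrand is uniformly integrable. This has two consequences.

First, the planted law of $(\bmu,\X,\bm y)$ is contiguous to the true law. Second, let $\bm B$ be the planted conditional expectation of $\bv\bv^\sT$ given $(\bmu,\X,\bm y)$. Then
\[
\big(\E_{\rm planted}\|\bm B\|_F\big)^2\le\E_{\rm true}\|L\bm B\|_F^2=\E\big[\ip{\bv}{\bv'}^2e^{\ip{\bm\xi}{\bm\xi'}\ip{\bv}{\bv'}}\big]\to0.
\]
So every unit vector computed from $(\bmu,\X,\bm y)$ has inner product $o_P(1)$ with $\bv$.

The planted law is symmetric in the two labels. Indeed, put $\widehat\bmu=\rho\bmu+(1-\rho^2)\bv$ and $\widehat\bv=\bmu-\rho\bv$. These vectors are orthogonal and have the same norms as $\bmu$ and $\bv$. Moreover
\[
\x_i=\hy_i\widehat\bmu+(y_i-\rho\hy_i)\widehat\bv+\z_i,\qquad\bmu=\rho\widehat\bmu+(1-\rho^2)\widehat\bv.
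\]
Let $\bth$ be a unit vector computed from $(\X,\hby)$. By symmetry, $\ip{\bth}{\widehat\bv}=o_P(1)$. In a clean mixture with mean $\widehat\bmu$, the statistic $\widehat\bmu+G/\sqrt n$ is sufficient, and the posterior is invariant under rotations about it. So $\ip{\bth}{\widehat\bmu}\le\gamma^2/\sqrt{\gamma^2+\alpha}+o_P(1)$ there, and by contiguity also under the planted law. Hence
\begin{equation}\label{eq:planted}
\ip{\bth}{\bmu}\le\rho\gamma^2/\sqrt{\gamma^2+\alpha}+o_P(1)\qquad\text{under the planted law.}
\end{equation}

The adversary draws $\hby$ from its planted conditional law given $(\bmu,\X,\bm y)$. If this would flip more than $pn+n^{2/3}$ labels, it returns $\bm y$ instead; under the planted law this happens with probability $o(1)$. If a learner succeeded against this adversary with probability tending to one, then by contiguity it would also do so under the planted law. This contradicts \eqref{eq:planted}. \qed

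\medskip
For the remark that follows the proposition, let $\bth=\X^\sT\hby/n$. For every $\hby$ with at most $pn+o(n)$ flips, we have
\[
\ip{\bth}{\bmu}\ge\rho\gamma^2-\gamma-o_P(1),\qquad \|\bth\|\le\|\X\|/\sqrt n\le\gamma+1+\sqrt\alpha+o_P(1).
\]
The ratio of these bounds tends to $\rho\lambda$ in the limit of Proposition~\ref{prop:limits}(i).

\end{document}
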